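# Learning Curve Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling laws are fitted to small experiments and used to predict large ones. We determine how far the measured curve forces such a prediction in Hutter's model, in which features are i.i.d., labels are noise-free, and the learner memorizes. Suppose a distribution has exactly the same first $N$ expected errors as Zipf data with exponent $1+\alpha$. For fixed $\alpha>0$ and $N\to\infty$, its curve must follow the Zipf power law at all sample sizes $n=o(N^{3+\alpha})$. We construct examples showing that this order is optimal. At the scale $N^{3+\alpha}$ we characterize all limiting continuations and compute the lowest and the highest. For $\alpha=1$ these are theta functions, and the least number of features that reproduces the first $N$ errors is $(\frac12+o(1))N^2$. For $N\log N\le n\le cN^{3+\alpha}$ we also find, up to a constant factor, how many digits of the first $N$ Zipf errors fix the error at $n$ within 50%.

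## 1 Introduction

**Extrapolating scaling laws.** Hutter [Hut21] showed that a learner which only memorizes already has power-law learning curves. If feature $i$ has probability proportional to $i^{-(1+\alpha)}$, the expected error after $n$ examples is of order $n^{-\beta}$ with $\beta=\alpha/(1+\alpha)$. That paper hopes for predictive theories of scaling. It also observes that on a text with finite vocabulary, a power law fitted to the early curve fails later. This raises a question about the model itself. If a curve starts exactly like a Zipf curve, how long must it continue like one?

**Theory: Unseen species.** The expected error in this model is the expected missing mass, whose extrapolation goes back to Good and Toulmin [GT56]. Harris [Har59] bounded such extrapolations by solving moment problems. From one sample of size $N$, the worst-case range for predicting the number of new species is of order $N\log N$ [OSW16]. Chebyshev polynomials and moment matching are standard tools in this area [WY19]. Much longer ranges are possible if a power-law tail is assumed [FN23, Eri26]. We assume nothing about the tail of the competing distribution.

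**Theory: Mixtures of exponentials.** Sharp stability exponents are known for extrapolating completely monotone functions [BG24] and bias curves of ridge regression [WX27]. These results concern a fixed extrapolation ratio and allow arbitrary mixing weights.

**Theory: Discrete spectra.** The closest precedent for our exponent comes from conjugate gradients. For eigenvalues decaying like $i^{-s}$, polynomials of degree $N$ resolve the spectrum down to $N^{-(s+2)}$. The corresponding upper bounds are due to Nemirovskiy and Polyak [NP84], and general matching examples to Velikanov and Yarotsky [VY24]. We borrow from this literature the idea of spending part of the degree on the largest atoms. Those results do not supply feature distributions with prescribed learning curves. In Hutter's model the weight of an exponential is tied to its rate: a probability $u$ can only carry weight $u,2u,3u,\dots$ This restriction enters both our construction and our sharp constant.

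**This work.** Call two distributions *$N$-twins* if their first $N$ expected errors are equal. We prove the following as $N\to\infty$.

- For every distribution, all $N$-twins have asymptotically the same expected time-averaged error for $n=o(N^3)$. The exponent 3 is optimal.
- For Zipf data, the expected error is determined for $n=o(N^{3+\alpha})$. Beyond this horizon a twin can decay exponentially, or with any exponent in $(0,1)$.
- At the horizon, the limiting continuations correspond exactly to the solutions of an extension problem of Krein's type. The extreme ones are given by zeros of Bessel functions, and they determine the size of the smallest twin.
- With inexact Zipf values, reaching $n\ge N\log N$ takes order $n/N$ digits until $n=N^{(3+\alpha)/(2+\alpha)}$. The cost then grows more slowly, to order $N\log N$ digits at $n=cN^{3+\alpha}$.

**Contents.** Section 2 fixes the setup. Section 3 shows what the first $N$ values determine, and Section 4 what they leave open. Section 5 treats finite precision, and Section 6 concludes. Appendices A–E prove the results of Section 4. Appendix F lists notation.

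## 2 Setup

**The model.** Features are drawn i.i.d. from $\theta=(\theta_i)$. The learner errs exactly when the next feature is new. Its expected error and expected time-averaged error are [Hut21]
$$E_n(\theta)=\sum_i\theta_i(1-\theta_i)^n,\qquad \bar E_n(\theta)=\frac1n\sum_{l<n}E_l(\theta)=\frac1n\sum_i\big[1-(1-\theta_i)^n\big].$$

**Twins.** We call $\theta'$ an *$N$-twin* of $\theta$ if $E_n(\theta')=E_n(\theta)$ for $0\le n<N$. Equivalently, $\sum_i\theta_i'^{\,l}=\sum_i\theta_i^l$ for $1\le l\le N$.

Twins even have the same joint law of the first $N$ errors. Indeed, the probability that the features are constant on each block of a given partition of $\{1,\dots,N\}$ is a product of these power sums. Möbius inversion then gives the law of the pattern of repetitions. So the error records of runs of length $N$ cannot distinguish twins, however many runs are made.

**Zipf data.** Fix $\alpha>0$ and put $s=1+\alpha$, $\sigma=1/s$ and $\beta=1-\sigma$. The Zipf distribution is $\theta^\circ_i=i^{-s}/\zeta(s)$. Its curve satisfies $E_n^\circ\sim\sigma\zeta(s)^{-\sigma}\Gamma(\beta)n^{-\beta}$ [Kar67, Hut21]. Its *horizon* is
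$$H=H_N:=\frac{16\,\zeta(s)\,\kappa^s}{(s+2)^2}\,N^{3+\alpha},\qquad \kappa:=\frac{\Gamma(\sigma+\frac12)}{\sqrt\pi\,\Gamma(\sigma+1)}<1 .$$
Constants $c,C>0$, and those implied by $\asymp$, depend only on $\alpha$ unless indicated otherwise. They may change between occurrences.

**Rescaled probabilities.** The *Zipf points* are $a_i=H\theta_i^\circ$. With $\Omega=(H/\zeta(s))^\sigma$ and $r(y)=\Omega y^{-\sigma}$ we have $r(a_i)=i$. To a summable list $b$ of positive numbers we attach the measure
$$\nu_b:=\frac1{\sigma\Omega}\sum_i b_i\,\delta_{b_i}.$$
For a distribution $\theta$ we write $\nu_\theta$ for the measure of the list $H\theta$. Summing the Zipf tail gives $\nu_a[0,y]\to y^\beta/\beta$. Thus $\nu_a$ converges vaguely on $[0,\infty)$ to $d\nu^\circ:=y^{\beta-1}dy$.

## 3 What the First Values Determine

We start with an inequality that holds for every distribution. The parameter $p$ is needed only in Section 5.

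**Lemma 1.** *Let $\theta,\theta'$ be distributions and $m,p\ge1$ integers. Let $v\in(0,1]$ be exceeded by fewer than $m$ of the $\theta_i$. Put*
$$w(x)=1-(1-x)^p,\qquad M=\frac{p(2m+1)^2}{w(v)},\qquad U(M)=\sum_i\min\{\theta_i,1/M\},$$
*and $\Delta=\max_{0\le l\le4m}|E_{pl}(\theta')-E_{pl}(\theta)|$. Then for every multiple $n$ of $p$,*
$$|E_n(\theta')-E_n(\theta)|\ \le\ \min\{1,(\pi^2n/M)^2\}\,U(M)+2\Delta\,(4/w(v))^{4m}.$$

*Proof.* Let $\mu=\sum_i\theta_i\delta_{w(\theta_i)}$, and define $\mu'$ likewise. Then $E_{pl}(\theta)=\int(1-x)^l d\mu$.

Define a polynomial $S$ of degree $m$ by
$$S(\sin^2\varphi)=\frac{\sin((2m+1)\varphi)}{(2m+1)\sin\varphi}.$$
It satisfies $S(0)=1$, and $S(x)^2\le\min\{1,(2m+1)^{-2}x^{-1}\}$ on $[0,1]$. Its zeros are $\sin^2\frac{j\pi}{2m+1}$ for $1\le j\le m$, and their product is $(2m+1)4^{-m}$. If $m'<m$ of the $\theta_i$ exceed $v$, put
$$q(x)=S\big(x/w(v)\big)\,(1-x)^{m-m'}\prod_{\theta_i>v}\big(1-x/w(\theta_i)\big).$$
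For $\theta_i>v$ we have $q(w(\theta_i))=0$. For $0<\theta_i\le v$, the inequality $(1-w(\theta_i))/w(\theta_i)\le1/(p\theta_i)$ gives $q(w(\theta_i))^2\le\min\{1,1/(M\theta_i)\}$. Hence $\int q^2d\mu\le U(M)$.

Let $u_1\le\dots\le u_{4m}$ be the zeros of $q^2$, and let $g_j(x)=\prod_{i\le j}(1-x/u_i)$. Then
$$(1-x)g_j=(1-u_{j+1})g_j+u_{j+1}g_{j+1}.$$
Let $X_l$ be the Markov chain that starts at 0, moves from $j$ to $j+1$ with probability $u_{j+1}$, and otherwise stays. Let $T$ be the time at which it reaches $4m$. By induction on $l$,
$$(1-x)^l=\mathbb E[g_{X_l}(x);T>l]+q(x)^2\,\mathbb E[(1-x)^{l-T};T\le l].$$
When $g_j$ is expanded in powers of $1-x$, its coefficients have absolute sum at most $\prod_i(2/u_i)\le G:=(4/w(v))^{4m}$. So the integrals of the first term against $\mu$ and $\mu'$ differ by at most $\Delta G$. The integrals of the second term both lie between $0$ and $\mathbb P[T\le l]\,(U(M)+\Delta G)$. Finally, $\mathbb P[T\le l]\le l^2u_1u_2$ and $u_1=u_2\le\pi^2p/M$. Take $l=n/p$. ∎

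**Theorem 2 (General distributions).** *There is an absolute constant $C$ such that, for $N\ge5$, any $N$-twins $\theta,\theta'$ satisfy*
$$\big|\bar E_n(\theta')/\bar E_n(\theta)-1\big|\le C\,(n/N^3)^2\qquad(1\le n\le N^3).$$

*Proof.* Apply Lemma 1 with $p=1$, $m=\lfloor(N-1)/4\rfloor$ and $v=1/m$. Then $\Delta=0$, and $M$ is within an absolute factor of $N^3$. Since $1-(1-x)^n\ge\frac12\min\{1,nx\}$, we have $U(M)\le CU(n)\le2C\bar E_n(\theta)$. Now average over the sample sizes below $n$. ∎

**Zipf-distributed data.** For $\theta^\circ$ we may take $v=\theta_m^\circ$ instead. Then $M\asymp H$ and $U(M)\asymp M^{-\beta}$. So every $N$-twin $\theta$ of $\theta^\circ$ satisfies
$$|E_n(\theta)-E_n^\circ|\le C\min\{1,(n/H)^2\}\,H^{-\beta}\qquad\text{for all }n.\tag{1}$$
The relative error is $O((n/H)^{2+\beta})$, which vanishes for $n=o(H)$.

**Compactness.** These twins also satisfy
$$\nu_\theta[0,y]\le C(1+y)^\beta.\tag{2}$$
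For $1\le y\le H/2$ this follows from (1), since $\sum_{\theta_i\le y/H}\theta_i\le4E_{\lfloor H/y\rfloor}(\theta)$. Smaller $y$ follow by monotonicity, and larger $y$ from $\sum_i\theta_i=1$.

Hence every sequence of twins with $N\to\infty$ has a subsequence along which $\nu_\theta$ converges vaguely to some $\nu$. By (2), along this subsequence $\int f_N\,d\nu_\theta\to\int f\,d\nu$ for continuous $f_N\to f$ converging locally uniformly with $|f_N(y)|\le C/(1+y)$. Taking $f_N(y)=(1-y/H)_+^{\lfloor tH\rfloor}$ gives, for every $t>0$,
$$\frac{E_{\lfloor tH\rfloor}(\theta)}{E^\circ_{\lfloor tH\rfloor}}\ \longrightarrow\ \Phi_\nu(t):=\frac{t^\beta}{\Gamma(\beta)}\int e^{-ty}\,d\nu(y).\tag{3}$$

## 4 Possible Continuations

We now show that the range in (1) cannot be extended, and describe exactly how the prediction fails. Throughout this section, twins are twins of $\theta^\circ$.

**Beyond the horizon.** The first $N$ errors place almost no restriction on the probabilities below the scale $1/H$.

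**Theorem 3 (Arbitrary tails).** *There is $c>0$ with the following property for all large $N$. Let $(\tau_i)$ be an empty, finite or infinite list in $(0,c/H]$ with $\sum_i\tau_i\le cH^{-\beta}$. Then there is an $N$-twin whose probabilities in $(0,c/H]$ are exactly the $\tau_i$.*

The empty list gives a finite twin. By (1), its error is at most $CH^{-\beta}e^{-cn/H}$ for $n\ge H$, which is $o(E_n^\circ)$ when $n/H\to\infty$. For any $\beta'\in(0,1)$, the list $\tau_i=\varepsilon i^{-1/(1-\beta')}$ with small $\varepsilon$ gives a twin whose curve eventually has exponent $\beta'$.

**At the horizon.** Call $f$ a *test function* if $z\mapsto f(z^2)$ is a Schwartz function on $\mathbb R$ whose Fourier transform has compact support in $(-1,1)$. We use the Fourier kernel $e^{-i\omega z}$. Call a positive measure $\nu$ on $[0,\infty)$ *admissible* if $\nu[0,y]=O(y^\beta)$ as $y\to\infty$ and
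$$\int f\,d\nu=\int f\,d\nu^\circ\qquad\text{for every test function }f.\tag{4}$$
In the variable $z$, this prescribes the Fourier transform of a positive measure on an interval, as in Krein's extension problem [Kre40].

**Theorem 4 (All continuations).** *As $N\to\infty$, every subsequential vague limit of measures $\nu_\theta$ of $N$-twins is admissible. Conversely, every admissible measure is the vague limit of such measures, with one finitely supported twin for each large $N$. Hence the possible limits of $t\mapsto E_{\lfloor tH\rfloor}(\theta)/E^\circ_{\lfloor tH\rfloor}$ are exactly the functions $\Phi_\nu$ with $\nu$ admissible.*

**Extreme continuations.** Let $J_\mu$ be the Bessel function of order $\mu$. With sums over positive zeros, define
$$\nu_-=4^{\beta+1}\sum_{J_{\beta-1}(j)=0}\frac{j^{2\beta-2}}{J_\beta(j)^2}\,\delta_{4j^2},$$
$$\nu_+=16^\beta\,\Gamma(\beta)\Gamma(\beta+1)\,\delta_0+4^{\beta+1}\sum_{J_\beta(j)=0}\frac{j^{2\beta-2}}{J_{\beta+1}(j)^2}\,\delta_{4j^2}.$$

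**Theorem 5 (Sharp bounds).** *Let $N\to\infty$.*

*(a) For each fixed $t>0$, the infimum and supremum of $E_{\lfloor tH\rfloor}(\theta)/E^\circ_{\lfloor tH\rfloor}$ over all $N$-twins converge to $\Phi_{\nu_-}(t)$ and $\Phi_{\nu_+}(t)$.*

*(b) The least number of features of an $N$-twin is*
$$(1+o(1))\,\sigma\Omega\int y^{-1}d\nu_-\ \asymp\ N^{(3+\alpha)/(1+\alpha)}.$$

**Case $\alpha=1$.** Here $\kappa=2/\pi$, $H=\frac23N^4$ and $\sigma\Omega=N^2/\pi$. The measure $\nu_-$ has mass $4\pi$ at each point $\pi^2(2l-1)^2$, $l\ge1$. The measure $\nu_+$ has mass $2\pi$ at 0 and mass $4\pi$ at each point $\pi^2(2l)^2$. By Poisson summation, the sharp bounds for $n$ proportional to $N^4$ are
$$\sum_{l\in\mathbb Z}(-1)^le^{-l^2N^4/(6n)}-o(1)\ \le\ \frac{E_n(\theta)}{E^\circ_n}\ \le\ \sum_{l\in\mathbb Z}e^{-l^2N^4/(6n)}+o(1).$$
Also $\int y^{-1}d\nu_-=\pi/2$, so the smallest twin has $(\frac12+o(1))N^2$ features.

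**The exponent 3 is optimal.** Given $\gamma>3$, choose $\alpha<\gamma-3$. The smallest twin makes $O(H^\sigma)$ errors in total, whereas $n\bar E_n(\theta^\circ)\asymp n^\sigma$. At $n=\lfloor N^\gamma\rfloor$ the ratio in Theorem 2 therefore tends to 0.

**Idea of the proofs.** The difference between the counting functions of two twins is orthogonal to all polynomials of degree below $N$. Because it is integer-valued, it can change sign at most once per Zipf point. Appendix A places $N-1$ nodes subject to this density constraint. Appendix B uses them as zeros of test polynomials, which proves (4). Appendices C and D move probabilities near the same nodes to turn approximate twins into exact ones. Appendix E optimizes over admissible measures.

## 5 Finite Precision

The examples above match the Zipf values exactly, so they apply at any precision. The positive results need accurate values, and we now determine how accurate. Let
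$$\Delta(N,n):=\inf\Big\{\max_{l<N}|E_l(\theta)-E_l^\circ|\ :\ |E_n(\theta)-E_n^\circ|\ge\tfrac12E_n^\circ\Big\},$$
where $\theta$ ranges over all distributions.

**Theorem 6 (Required precision).** *There is $c>0$ such that, for large $N$ and $N\log N\le n\le cN^{3+\alpha}$,*
$$\log\frac1{\Delta(N,n)}\ \asymp\ d\,\log\frac{2n}{Nd},\qquad d:=\min\{n/N,\ n^{1/(3+\alpha)}\}.$$

In both halves of the proof we use $\max\{Nd,d^{s+2}\}=n$ and $d\ge\log N$.

**This precision suffices.** Apply Lemma 1 to $\theta^\circ$ with $m=\lceil C_1d\rceil$, $p=\lfloor(N-1)/(4m)\rfloor$ and $v=\theta^\circ_m$, where $C_1\ge1$. If $c$ is small in terms of $C_1$, then $p\ge1$ and $p\ge N/(16m)$. Since $\frac12\min\{1,pv\}\le w(v)\le\min\{1,pv\}$, we get
$$M\ge m^2\max\{p,1/v\}\ge C_1n/16.$$
Fix $C_1$ so large that $U(M)\le E_n^\circ/8$. We also have
$$4/w(v)\le C\max\{1,d^{s+1}/N\}=Cn/(Nd).$$
Suppose the first $N$ values of $\theta$ are within $\frac1{16}E^\circ_n\,(Cn/(Nd))^{-4m}$ of the Zipf values. By Lemma 1, the curves differ by at most $E_n^\circ/4$ at the two multiples of $p$ enclosing $n$. Both curves are decreasing and $p=o(n)$, so they differ by less than $E_n^\circ/2$ at $n$. As $\log(1/E_n^\circ)\le Cd$, this proves the upper bound.

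**This precision is necessary.** Let $N'$ be the largest integer with $H_{N'}\le n/C_2$. Let $m=\lfloor c_2d\rfloor$, with $c_2$ small enough that $m\le(1-\kappa)N'$. Apply Lemma 9 of Appendix C at scale $N'$, inserting nothing. It gives an $m$-twin $\theta$ with three properties:

- All Zipf probabilities up to $\delta_0/H_{N'}$ have been deleted.
- Every other probability has changed by a factor in $[\frac12,2]$.
- All affected probabilities, old and new, are at most $u=(\pi^2m^2+1)/H_{N'}$.

For a large enough constant $C_2$, the first two properties give
$$E_n(\theta)\le2e^{-C_2\delta_0/4}\sum_i\theta_i^\circ e^{-n\theta_i^\circ/4}\le\tfrac12E_n^\circ .$$
With $C_2$ fixed, $u\le Cm^2/n$. On $[0,1]$, the function $x(1-x)^l$ differs from its Taylor polynomial of degree $m$ by at most $\binom lm x^{m+1}$. The first $m$ power sums of the affected probabilities agree. So for $l<N$ and small $c_2$,
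$$|E_l(\theta)-E_l^\circ|\le2\binom Nm u^m\le2\Big(\frac{eCNm}{n}\Big)^m\le2\Big(\frac{Nd}{2n}\Big)^m .$$
This proves the lower bound. ∎

## 6 Discussion

**Summary.** In Hutter's model, $N$ exact values of a Zipf learning curve fix its continuation up to the scale $N^{3+\alpha}$ and no further. They do not fix its eventual exponent. They do not even show that the distribution has infinitely many features.

**Limitations.** The results concern the memorizing learner on noise-free i.i.d. data. Apart from Lemma 1 and Theorem 2, they take an exact Zipf law as the reference and are asymptotic for fixed $\alpha$. Theorem 6 measures the precision of curve values. It is not a sample complexity bound for methods that inspect feature identities across runs.

**Applications.** By Theorem 6, precision polynomial in $1/N$ supports extrapolation only to order $N\log N$. Within this model, a forecast from the curve over a much longer range has to rest on an assumption about the rare features.

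## A Nodes and Products

Throughout the appendices, $N$ is large and twins are twins of $\theta^\circ$.

**The node density.** We use a constrained equilibrium measure [Rak96, BK01], written as a mixture of arcsine laws as in [KV99]. All properties that we need are checked directly.

Put $B=16N^2/(s+2)^2$, so that $r(B)=\kappa N$. Let $\omega_u$ be the law with density $1/(\pi\sqrt{x(u-x)})$ on $(0,u)$. Define
$$\rho=\frac1\kappa\int_B^\infty\omega_u\,|r'(u)|\,du,\qquad F(y)=\rho[0,y],\qquad V(y)=\int\log|1-y/x|\,d\rho(x).$$
The measure $\rho$ has mass $N$. A beta integral and a direct integration give
$$\frac1\kappa\int_y^\infty\frac{|r'(u)|\,du}{\pi\sqrt{y(u-y)}}=|r'(y)|,\qquad \frac1\kappa\int_B^\infty\frac{2|r'(u)|}{\sqrt u}\,du=1.\tag{5}$$
These identities are the reason for the values of $\kappa$ and $H$. They have three consequences.

**(A1)** $F'\le|r'|$, with equality on $[B,\infty)$. Also $F'(y)\le C/\sqrt y$.

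The first claim follows from the first identity. For the second, use $u-y\ge u/2$ when $y\le B/2$, and $|r'(y)|\le2N/y$ otherwise.

**(A2)** $F(y)\le\sqrt y/2$ everywhere, and $F(y)\ge\sqrt y/\pi$ on $[0,B]$. For fixed $y$, $F(y)\to\sqrt y/\pi$.

This follows from the second identity and $\omega_u[0,y]=\frac2\pi\arcsin\sqrt{y/u}$ for $y\le u$.

**(A3)** $V\ge0$ on $\mathbb R$, $V=0$ on $[0,B]$, and $V(-y)\le\sqrt y$ for $y\ge0$.

Indeed, $\int\log|1-y/x|\,d\omega_u(x)$ is the Green function of $[0,u]$ with pole at infinity. It is nonnegative and vanishes on $[0,u]$. At $-y$ it equals $2\operatorname{arsinh}\sqrt{y/u}\le2\sqrt{y/u}$.

**The nodes.** Define $x_j$ by $F(x_j)=j$ for $1\le j<N$, and set $x_0=0$, $x_N=\infty$. By (A2), $x_j\ge4j^2$, and $x_j\to\pi^2j^2$ for fixed $j$. Moreover $x_j\le\pi^2j^2$ for $j\le F(B)=(1-\kappa)N$. Since $F=N-r$ on $[B,\infty)$, the nodes above $B$ are exactly the Zipf points above $B$.

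**Lemma 7.** *For each $K$ there is $A=A(K)\ge0$ with the following property. Let $X\subset[1,\infty)$ be finite, with $|\#(X\cap[0,x])-F(x)|\le K$ for all $x$. Let $W(z)=\prod_{x\in X}(1-z/x)$.*

*(a) We have $|W(z)|\le(2+|z|)^Ae^{\sqrt{|z|}}$ on $\mathbb C$, and $|W(y)|\le(2+y)^A$ on $[0,B]$.*

*(b) If $X$ is $\delta$-separated and $y\in X$, then $\prod_{x\in X\setminus\{y\}}|1-y/x|\ge c_\delta(2+y)^{-A}$.*

*Proof.* For real $y$ with $|y|\ge1$, put $\ell=\log(2+|y|)$ and
$$\varphi(x)=\max\{\log|1-y/x|,\,-\ell\}.$$
On $[\frac12,\infty)$, this function has at most two monotone pieces, is bounded in absolute value by $2\ell$, and tends to 0. Its total variation is therefore $O(\ell)$. Integration by parts gives
$$\sum_{x\in X}\varphi(x)=\int_{1/2}^\infty\varphi\,d\rho+O_K(\ell).$$
The truncation is active only where $|x-y|<1$. By (A1), removing it changes the integral by $O(\ell)$. Also by (A1), the interval $[0,\frac12]$ contributes $O(\ell)$ to $V(y)$. Hence
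$$\sum_{x\in X}\varphi(x)=V(y)+O_K(\ell).$$
Part (a) follows from (A3), using $\log|W(y)|\le\sum_X\varphi$ and $|W(z)|\le W(-\max\{1,|z|\})$.

For (b), the omitted term $\varphi(y)$ is negative. At most $2/\delta$ other terms are truncated, and each of them satisfies $|1-y/x|\ge\delta/(y+1)\ge\delta e^{\varphi(x)}$. Now use $V\ge0$. ∎

From now on, $k:=\lceil A(2)\rceil+2$.

## B Every Limit Is Admissible

**Orthogonality.** Suppose $\nu_\theta\to\nu$ along a sequence of $N$-twins. The growth condition on $\nu$ follows from (2). Define
$$D(y)=\#\{i:a_i>y\}-\#\{i:H\theta_i>y\},\qquad \bar q(y)=\frac1y\int_0^yq,\qquad L(q)=\int\bar q\,d(\nu^\circ-\nu).$$
Equality of the power sums means that $\int_0^\infty qD=0$ for every polynomial $q$ of degree below $N$.

**Sign changes.** Let $I$ be the number of Zipf points above $B$. Let $y_1>\dots>y_p$ mark the sign changes of $D$ in $(B,\infty)$, ignoring zero values. Put $y_l=B$ for $l>p$. We claim that
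$$p\le I\qquad\text{and}\qquad B\le y_{l+1}\le a_l\quad(1\le l\le I).\tag{6}$$
Let $1\le l\le p$. Above $y_{l+1}$, the function $D$ takes $l+1$ nonzero integer values of alternating sign. As $y$ decreases from infinity, $D$ starts at 0, so it must rise by at least $l$ in total to take these values. It rises only at Zipf points, and by at most 1 at each. Hence $a_l>y_{l+1}$. The case $l=p$ gives $p\le I$, and the remaining cases of (6) are trivial.

**Test polynomials.** Fix $j>k$ and put
$$\psi_N(y)=\prod_{k<l<N,\ l\ne j}\Big(1-\frac y{x_l}\Big),\qquad \phi_j(y)=\prod_{l>k,\ l\ne j}\Big(1-\frac{y}{\pi^2l^2}\Big).$$
Since $x_l\ge4l^2$ and $x_l\to\pi^2l^2$, we have $\psi_N\to\phi_j$ locally uniformly. Each of the $k+1$ omitted factors has size at least $y/(2x_j)$ for $y\ge2x_j$. With Lemma 7(a), this gives $|\psi_N(y)|\le C_j(1+y)^{-2}$ on $[0,B]$.

Obtain $Q$ from $\psi_N$ by replacing the factors with zeros $a_1,\dots,a_I$ by $\prod_{l\le I+1}(1-y/y_l)$. Let $\tilde Q=(1-y/B)Q$. Both polynomials have degree below $N$. By (6), both are bounded by $|\psi_N|$ on $[0,B]$. Both tend to $\phi_j$ locally uniformly, because only $O(N)$ factors were changed and their zeros are at least $B\asymp N^2$.

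On $(B,\infty)$, the product $QD$ has one sign and $\tilde QD$ has the opposite sign. Orthogonality therefore gives
$$\int_0^BQD\cdot\int_0^B\tilde QD\le0.$$
Moreover
$$\frac1{\sigma\Omega}\int_0^BQD=\int\Big(\frac1y\int_0^{\min\{y,B\}}Q\Big)\,d(\nu_a-\nu_\theta)\ \longrightarrow\ L(\phi_j),$$
since the integrand is at most $C_j/(1+y)$ in absolute value. The same limit holds for $\tilde Q$. Thus $L(\phi_j)^2\le0$, so $L(\phi_j)=0$.

**All test functions.** Let $f$ be a test function. Then $q=(yf)'$ is also one, and $\bar q=f$. Let $P(y)=\prod_{l\le k}(1-y/(\pi l)^2)$. Apply Shannon's sampling formula on $\pi\mathbb Z$ to the odd function $zP(z^2)q(z^2)$. With Euler's product for the sine, it gives
$$q=\sum_{j>k}2(-1)^{j+1}(Pq)(\pi^2j^2)\,\phi_j .$$
The coefficients are absolutely summable. For real $z$,
$$|P(z^2)\phi_j(z^2)|=\frac{|\sin z|}{|z|\,|1-z^2/(\pi j)^2|}\le2.$$
The products $\phi_j$ are also uniformly bounded on compact sets. Hence $|\phi_j(y)|\le C(1+y)^{-2}$ for $y\ge0$, uniformly in $j$. Dominated convergence gives $L(q)=0$, which is (4). This proves the first half of Theorem 4.

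## C From Approximate to Exact Twins

Perturbing an approximate equal-weight quadrature into an exact one is a known strategy; see [Pel10]. Here it has to work at the full degree $N$, although the largest probabilities are isolated. The extra nodes near the origin play the same role as in Špalek's dual polynomial [Špa08].

**Windows.** By (A1), $r(x_{j-1})-r(x_j)\ge1$, so $(x_{j-1},x_j]$ contains a Zipf point. Let $\xi_j$ be the largest one, for $1\le j<N$. Then $\xi_j\to\pi^2j^2$ for fixed $j$.

These points are $\delta$-separated for a constant $\delta>0$. To see this, note that $x_{j+1}-x_j\ge c$ by (A1). Consecutive gaps between Zipf points have bounded ratio, so $x_{j+1}-\xi_{j+1}\le C(\xi_{j+1}-\xi_j)$. (The left side is 0 if $\xi_{j+1}=a_1$.) Therefore $c\le x_{j+1}-\xi_j\le(C+1)(\xi_{j+1}-\xi_j)$.

Call the $\xi_j$ *main centres*, and add the *extra centres* $1+l/k$ for $1\le l\le k$. Put $h=\min\{\delta,1/k\}/8$. The *window* of a centre $\xi$ is $[\xi-h,\xi+h]$. The doubled windows $[\xi-2h,\xi+2h]$ are disjoint. The extra ones lie in $[1,3]$ and the main ones in $[9,\infty)$.

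Every window contains a Zipf point, and at least $\lfloor h|r'(\xi)|\rfloor$ of them. So it contains at least $\varepsilon_0\Omega\xi^{-2}$ Zipf points, where $\varepsilon_0=h\sigma/2$.

**Interpolation bounds.** Select any point $v_\xi$ in each doubled window, and put
$$W_\xi(y)=\prod_{\xi'\ne\xi}(1-y/v_{\xi'}).$$
The selected main points are $\delta/2$-separated and satisfy $j-2<F(v_{\xi_j})<j+1$. So Lemma 7 applies to them with $K=2$. We claim that
$$|W_\xi(v_\xi)|\ge c\,\xi^2.\tag{7}$$
For a main centre, the left side is at least $c(2+v_\xi)^{-A(2)}(v_\xi/3-1)^k$, and $k\ge A(2)+2$. For an extra centre, the other extra factors are each at least $4h/3$ in absolute value. The main factors lie in $[\frac23,1]$, and their product is at least $c$ because $\sum_j1/v_{\xi_j}\le C$.

Let $A'=A(k+3)$. Let $\mathcal F_B$ be the class of entire functions obeying the two bounds of Lemma 7(a) with exponent $A'$. Then $W_\xi\in\mathcal F_B$. Since $\overline{W_\xi}(z)=\int_0^1W_\xi(uz)\,du$, also $\overline{W_\xi}\in\mathcal F_B$.

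**Lemma 8.** *There is a constant $C_0$ with the following property. Let $b$ be a summable list of positive numbers with at least $\varepsilon\Omega\xi^{-2}>0$ entries in each window. Suppose that*
$$\Big|\int f\,d(\nu_a-\nu_b)\Big|\le\eta\quad\text{for all }f\in\mathcal F_B,\qquad\text{and}\qquad C_0\eta/\varepsilon<h.$$
*Then the entries in the windows can be moved, each by at most $C_0\eta/\varepsilon$, so that the list becomes $H\theta$ for an $N$-twin $\theta$.*

*Proof.* Using the initial list, define the linear functional
$$\Lambda(q)=\sum_i\int_0^{a_i}q-\sum_i\int_0^{b_i}q=\sigma\Omega\int\bar q\,d(\nu_a-\nu_b).$$
Group the finitely many entries that lie in windows by their initial window. Select one index uniformly and independently from each group, and let $v_\xi$ be the current positions of the selected entries. Move entry $i$ of group $\xi$ according to the differential equation
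$$\dot b_i=\mathbb E\Big[\mathbf 1\{i\text{ is selected}\}\,\frac{\Lambda(W_\xi)}{W_\xi(v_\xi)}\Big].$$
This vector field is smooth while the entries stay in their doubled windows. By (7), every speed is at most
$$\frac{\xi^2}{\varepsilon\Omega}\cdot\frac{\sigma\Omega\eta}{c\,\xi^2}=:C_0\eta/\varepsilon<h.$$
So the solution exists for one unit of time.

There are at least $N$ centres. For $\deg q<N$, Lagrange interpolation gives $q=\sum_\xi q(v_\xi)W_\xi/W_\xi(v_\xi)$ for every selection. Hence the time derivative of $\sum_i\int_0^{b_i}q$ is
$$\sum_iq(b_i)\dot b_i=\mathbb E\sum_\xi q(v_\xi)\frac{\Lambda(W_\xi)}{W_\xi(v_\xi)}=\Lambda(q).$$
At time 1, the first $N$ power sums of $b$ and $a$ therefore agree. In particular, the entries sum to $H$. ∎

**Lemma 9.** *There is a constant $\delta_0\in(0,\frac12]$ with the following property for large $N$ and $1\le m\le N$. Replace the Zipf points in $(0,\delta_0]$ by any list in $(0,\delta_0]$ whose sum is no larger. Then moving entries within $[1,x_m+1]$, each by less than $\frac12$, gives $H\theta$ for an $m$-twin $\theta$.*

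*Proof.* Run the same flow with the extra centres and the main centres of index at most $m$. There are at least $m$ of these. The bound (7) remains valid, because the omitted factors lie in $(0,1)$. Since $0\le W_\xi\le1$ on $[0,\delta_0]$,
$$|\Lambda(W_\xi)|\le\sigma\Omega\,\nu_a[0,\delta_0]\le C\Omega\delta_0^\beta.$$
So the speeds are at most $C\delta_0^\beta/\varepsilon_0$, which is less than $h$ for small $\delta_0$. ∎

**Proof of Theorem 3.** The Zipf points in $(0,\delta_0]$ carry total probability of order $H^{-\beta}$. For small $c\le\delta_0$, apply Lemma 9 with $m=N$ to the list $(H\tau_i)$. All other entries remain above $\delta_0$. ∎

## D Every Admissible Measure Is a Limit

Let $\nu$ be admissible, and fix a small $\varepsilon>0$.

**Dilation.** Put $\lambda=1+\varepsilon$, and define $\nu^\varepsilon$ by
$$\int f\,d\nu^\varepsilon=\lambda^{-2\beta}\int f(y/\lambda^2)\,d\nu .$$
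This operation fixes $\nu^\circ$. So $\nu^\varepsilon$ satisfies (4) even when the Fourier support is allowed to lie in $(-\lambda,\lambda)$.

**Truncation.** Let $\chi:\mathbb R\to[0,1]$ be smooth and even, supported in $[-1,1]$, and equal to 1 near 0. Put $\chi_T(y)=\chi(\sqrt y/T)$. Let $\mathcal F_\infty=\bigcap_B\mathcal F_B$. We claim that
$$\sup_{f\in\mathcal F_\infty}\Big|\int f\chi_T\,d(\nu^\varepsilon-\nu^\circ)\Big|\longrightarrow0\qquad(T\to\infty).\tag{8}$$
Multiply the Fourier transform of $\chi(z/T)$ by a fixed smooth even function that is supported in $(-\varepsilon,\varepsilon)$ and equals 1 near 0. This splits $\chi(z/T)$ into $g_1+g_2$, where $g_1$ has Fourier support in $(-\varepsilon,\varepsilon)$ and $g_2\to0$ in the Schwartz space.

For $f\in\mathcal F_\infty$, the function $f(z^2)$ has exponential type at most 1 and polynomial growth on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, its Fourier support lies in $[-1,1]$. So $f(z^2)g_1(z)$ is an even Schwartz function with Fourier support in $(-\lambda,\lambda)$, and it contributes nothing to (8). The remainder is at most
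$$\int(2+y)^{A'}|g_2(\sqrt y)|\,d(\nu^\varepsilon+\nu^\circ),$$
which tends to 0. This proves (8).

Choose $T\ge1/\varepsilon$ so that the supremum in (8) is at most $\varepsilon^{1+\beta}$ and $\chi_T=1$ on $[0,\varepsilon]$. Put
$$\nu^*=\nu^\circ+(1-\varepsilon)\chi_T\cdot(\nu^\varepsilon-\nu^\circ)-\varepsilon\,\nu^\circ|_{[0,\varepsilon]} .$$
This measure is positive. It is at least $\varepsilon\nu^\circ$ on $(\varepsilon,\infty)$ and equals $\nu^\circ$ beyond $T^2$. It also satisfies $|\int f\,d(\nu^*-\nu^\circ)|\le C\varepsilon^{1+\beta}$ for all $f\in\mathcal F_\infty$.

**Discretization.** Keep $\varepsilon$ and $T$ fixed and let $N\to\infty$. Form a finite list $b$ from the Zipf points above $T^2$, together with points in $(0,T^2]$ whose measure converges weakly to $\nu^*|_{[0,T^2]}$. Such points exist because each carries mass at most $T^2/(\sigma\Omega)\to0$. An atom at 0 is approximated by atoms at positive locations tending to 0. If $\nu$ vanishes near 0, we keep the points bounded away from 0.

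We check the two hypotheses of Lemma 8 for large $N$.

First, $|\int f\,d(\nu_a-\nu_b)|\le2C\varepsilon^{1+\beta}$ on $\mathcal F_B$. The measures differ only on $[0,T^2]$. If the bound failed infinitely often, Montel's theorem would give a subsequence of violating functions converging locally uniformly to some $f\in\mathcal F_\infty$. This would contradict the bound for $\nu^*$.

Second, every window contains at least $\varepsilon\varepsilon_0\Omega\xi^{-2}$ entries. Windows above $T^2$ are unchanged. Only boundedly many other windows exist, and their centres converge. For them, the count is at least $\sigma\Omega\,\nu_b((\xi-h,\xi))/\xi$. Vague convergence and $\nu^*\ge\varepsilon\nu^\circ$ give $\nu_b((\xi-h,\xi))\ge\frac12\varepsilon h\xi^{-\sigma}$ eventually, which suffices.

**Repair.** For small $\varepsilon$, Lemma 8 now gives a finite $N$-twin. Only entries of size at least 1 move, and each moves by at most $C\varepsilon^\beta$. As $\varepsilon\to0$, we have $\nu^*\to\nu$ vaguely, and the effect of the moves on any compactly supported $C^1$ function tends to 0. Letting $\varepsilon\to0$ slowly enough as $N\to\infty$ gives $\nu_\theta\to\nu$. Together with Appendix B and (3), this proves Theorem 4. ∎

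## E The Extreme Measures

**Quadrature.** We use the following result of [FO93, GR95]. Let $\mu>-1$, and let $f$ be entire with $f(z^2)$ of exponential type at most 1. If $f(y)=O(y^{-\mu-1-\delta})$ as $y\to+\infty$ for some $\delta>0$, then
$$\int_0^\infty f(y)y^\mu dy=4^{\mu+2}\sum_{J_\mu(j)=0,\ j>0}\frac{j^{2\mu}}{J_{\mu+1}(j)^2}\,f(4j^2).\tag{9}$$
We also use the product over positive zeros
$$Q_\mu(y)=\prod_{J_\mu(j)=0}\Big(1-\frac y{4j^2}\Big)^2=\big[\Gamma(\mu+1)(4/\sqrt y)^\mu J_\mu(\sqrt y/2)\big]^2 .$$
The function $Q_\mu(z^2)$ has type 1, and $Q_\mu(y)=O(y^{-\mu-1/2})$ as $y\to+\infty$.

**Admissibility of $\nu_\pm$.** By the standard Bessel asymptotics, the $l$-th positive atom of $\nu_\pm$ has location of order $l^2$ and mass of order $l^{2\beta-1}$. This gives the growth condition. Formula (9) with $\mu=\beta-1$ is (4) for $\nu_-$.

For $\nu_+$, write a test function as $f=f(0)Q_\beta+yf_1$, and apply (9) with $\mu=\beta$ to $f_1$. The identity $\int_0^\infty J_\beta(z)^2dz/z=1/(2\beta)$ gives $\int Q_\beta\,d\nu^\circ=16^\beta\Gamma(\beta)\Gamma(\beta+1)$, which is the atom at 0.

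**A larger class of test functions.** For admissible $\nu$, identity (4) extends to every entire $f$ for which $g(z)=f(z^2)$ has type at most 1 and $f(y)=O(y^{-\beta-1/2})$ as $y\to+\infty$. To see this, take an even Schwartz function $g_0$ with $g_0(0)=1$ and compact Fourier support in $(-1,1)$. Apply (4) to $g((1-\varepsilon)z)\,g_0(\varepsilon z)$ and use dominated convergence.

**One-sided approximations.** The following construction is that of Carneiro and Littmann [CL14, §2], in probabilistic notation. Let $Z$ be a sum of independent exponential variables whose rates are the zeros of $Q_\mu$, with multiplicity. Then $Z$ has a bounded density, and $\mathbb Ee^{yZ}=1/Q_\mu(y)$ for $\operatorname{Re}y\le0$. Define the entire function
$$\ell_{\mu,t}(y)=e^{-ty}-Q_\mu(y)\,\mathbb E[e^{-y(t-Z)};Z\le t].$$
For $\operatorname{Re}y\le0$ it equals $Q_\mu(y)\,\mathbb E[e^{y(Z-t)};Z>t]$. Hence $|\ell_{\mu,t}|\le1+|Q_\mu|$ on $\mathbb C$. For $y>0$, the bounded density gives
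$$0\le e^{-ty}-\ell_{\mu,t}(y)\le CQ_\mu(y)/y.$$
Put
$$f_-=\ell_{\beta-1,t},\qquad f_+(y)=1-y\int_0^t\ell_{\beta,u}(y)\,du .$$
Then $f_-\le e^{-ty}\le f_+$ on $[0,\infty)$, and $f_\pm=e^{-ty}$ on the support of $\nu_\pm$. Both functions belong to the larger class above. So for every admissible $\nu$,
$$\int e^{-ty}d\nu\ \ge\int f_-\,d\nu=\int f_-\,d\nu_-=\int e^{-ty}d\nu_-.$$
In the same way, $\int e^{-ty}d\nu\le\int e^{-ty}d\nu_+$. With compactness and Theorem 4, this proves Theorem 5(a).

**The smallest twin.** The number of features of $\theta$ is $\sigma\Omega\int y^{-1}d\nu_\theta$. Write $y^{-1}=\int_0^\infty e^{-ty}dt$. Fatou's lemma and the lower bound just proved show that every sequence of twins satisfies
$$\liminf\int y^{-1}d\nu_\theta\ \ge\int y^{-1}d\nu_-.$$
Conversely, apply Appendix D to $\nu_-$, which vanishes near 0. The repair does not change the number of entries. So for fixed $\varepsilon$, this number divided by $\sigma\Omega$ converges to
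$$\int y^{-1}d\nu^*\ \le\ \lambda^{2\sigma}\int y^{-1}d\nu_-+\varepsilon^\beta/\sigma+CT^{-2\sigma}.$$
Letting $\varepsilon\to0$ proves Theorem 5(b). ∎

## F List of Notation

| Symbol | Explanation |
|---|---|
| $N,\ n$ | number of known curve values, and target sample size |
| $E_n,\ \bar E_n$ | expected error, and its time average |
| $\theta^\circ,\ E_n^\circ$ | Zipf distribution and its learning curve |
| $s,\ \sigma,\ \beta$ | $1+\alpha$, $\ 1/(1+\alpha)$, $\ \alpha/(1+\alpha)$ |
| $H$ | horizon, of order $N^{3+\alpha}$ |
| $a_i,\ r(y)$ | Zipf points $H\theta_i^\circ$, and their rank function $\Omega y^{-\sigma}$ |
| $\nu_\theta,\ \nu^\circ,\ \nu_\pm$ | rescaled measure of $\theta$, its Zipf limit, and the extreme admissible measures |
| $\Phi_\nu$ | limiting ratio of a twin's curve to the Zipf curve |
| $\rho,\ F,\ x_j$ | node measure, its distribution function, and the nodes |
| $B$ | threshold above which the nodes are Zipf points |
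| $\bar q(y)$ | average of $q$ over $[0,y]$ |
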